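# The Precision Needed to Prevent Cycling in the Gass–Saaty Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klee and Kleinschmidt showed that the Gass–Saaty algorithm needs no lexicographic rule when its starting objective is in general position. We ask how large an integer objective must be to give this protection. Fix a local tie-breaking rule under which the ordinary simplex method can cycle, such as "largest coefficient, largest pivot." For all large $d$ and all $n\ge 2d$, we construct a linear program with $d$ variables, $n$ inequalities, and integer data of absolute value $O((n/d)^4)$ on which the algorithm cycles for *every* starting objective whose coefficients are negative integers of at most $\varepsilon d\log_2(n/d)$ bits. Here $\varepsilon>0$ depends only on the rule, and the bound is best possible apart from its value. By contrast, reciprocals of random primes with $O(\log n)$ bits prevent cycling with high probability on any given program.

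## Introduction

Consider a linear program in canonical form,

$$\text{maximize } g(x)\quad\text{subject to}\quad Ax\le b,\quad x\ge 0, \tag{1}$$

with $b\ge0$, with $d$ variables, and with $n$ inequalities in all, the sign constraints included. To solve it by the algorithm of Gass and Saaty [10], one chooses a positive *weight vector* $w$, sets $f=-w$, and follows an optimal basis for $f+\lambda g$ as $\lambda$ increases from $0$. Klee and Kleinschmidt [13] proved that this process cannot cycle, however degenerate the constraints are and however ties are resolved, provided that the line through $f$ and $g$ avoids certain cones of dimension $d-2$. Thus a generic $w$ can replace a lexicographic rule.

In a computation, $w$ has finite precision. The natural choice is a vector of fixed-point numbers or, equivalently after scaling, of integers in $[N]=\{1,\dots,N\}$. We prove the following.

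- (a) Suppose that ties are resolved by a local rule (defined in Section 1) under which the ordinary simplex method cycles on some rational program. For all large $d$ and all $n\ge2d$ there is a program on which the Gass–Saaty algorithm cycles for every $w\in[N]^d$, where $N=\lfloor (n/d)^{\varepsilon d}\rfloor$ and $\varepsilon>0$ depends only on the rule. The feasible region is bounded, the starting vertex is nondegenerate, and the optimum is never reached. When $n=2d$, the data are integers bounded independently of $d$ (Theorem 4.2).
- (b) For a uniformly random $w\in[N]^d$, the probability that some resolution of ties leads to a cycle is at most $\binom{n}{d-3}/N^2$ (Theorem 2.1). An example shows that this estimate gives the correct leading term, $\frac12d\log_2(n/d)$, for the number of bits that makes the probability less than $n^{-8}$, along a family in which $d$ and $n/d$ tend to infinity (Theorem 2.2).
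- (c) If the weights are reciprocals of random primes from a set of polynomial size, then the probability of a cycle is small for every program (Theorem 2.3).

By (a) and (b), for such a rule and $n\geq 2d$, the worst-case precision of a noncycling integer objective is $\Theta(d\log(n/d))$ bits per coefficient. The lower bound holds even if $w$ is chosen with full knowledge of the program. By (c), the obstacle is the additive structure of $[N]$, and not a shortage of possible values.

Magnanti and Orlin [14] and Dantzig [8] also used parametric objectives to prevent cycling while leaving the ratio test free. Black *et al.* [3] discuss the result of [13] in implementing shadow rules, and Black, Kafer, and Sanità [4] bound the number of degenerate pivots when the next shadow edge is known. Brunsch, Großwendt, and Röglin [6] bound the number of random bits that their shadow vertex algorithm needs, after removing degeneracy by perturbation. The problem of covering a grid by subspaces has been solved in fixed dimension when the subspaces may be chosen freely [17]; here they must be spanned by $g$ and constraint normals, and the algorithm must be led to the right one. We know of no earlier lower bound of type (a).

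Several ingredients of the construction are borrowed. It contains a counter of the deformed product type that underlies exponential parametric paths [1], [16]. The starting vertex is given a narrow normal cone, as in Black [2]. Disser and Skutella [9] used parametric paths to search through subset sums, and the relation that we search for comes from the pigeonhole argument of Siegel's lemma.

All statements concern exact arithmetic and an objective $f$ that is chosen once. The constant $\varepsilon$ that we obtain is small, and in (a) we do not claim that the cycle is reached quickly.

There are four sections: 1. Bases, cones, and ties; 2. Random lines and systems of cones; 3. Faces that trap the algorithm; 4. An example of cycling for every small objective.

## 1. Bases, Cones, and Ties

We first describe the algorithm without reference to coordinates. Linear functionals are identified with vectors. Let

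$$P=\{x\in\mathbb R^d:\langle z_i,x\rangle\le\alpha_i,\ 1\le i\le n\}.$$

A *basis* is a set $B$ of $d$ inequalities that have independent normals and are all tight at a point $v_B\in P$. Their slacks are the nonbasic variables of the usual tableau. Let $S(B)$ be the cone generated by their normals. For $i\in B$, define the edge direction $u_i$ by $\langle z_i,u_i\rangle=-1$ and $\langle z_j,u_i\rangle=0$ for $j\in B\setminus\{i\}$. Every functional $q$ satisfies $q=-\sum_{i\in B}q(u_i)z_i$. If $q\in S(B)$, then $v_B$ maximizes $q$ on $P$.

The algorithm starts at a basis $B_0$ with $f\in S(B_0)$; for (1), this consists of the sign constraints. At a basis $B$ it computes

$$\lambda(B)=\min\{-f(u_i)/g(u_i): i\in B,\ g(u_i)>0\}.$$

If the set is empty, then $\lambda(B)=\infty$ and the algorithm stops. Otherwise the indices attaining the minimum are the *tied columns*, and one of them, $i$, is chosen. Among the inequalities $j$ with $\langle z_j,u_i\rangle>0$, those that are first tight on the ray from $v_B$ in direction $u_i$ are the *tied rows*. One of them replaces $i$ in $B$. (If there is none, the program is unbounded.)

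For a run $B_0,B_1,\dots$, write $\lambda_l=\lambda(B_l)$ and $\lambda_{-1}=0$. The basic property of the algorithm [10] is that

$$\lambda_{l-1}\le\lambda_l,\qquad f+\lambda g\in S(B_l)\quad\text{for finite }\lambda\in[\lambda_{l-1},\lambda_l]. \tag{2}$$

A run *cycles* if it repeats a basis. When $f=0$, every improving column is tied, and we recover the ordinary simplex method.

A *local rule* consists of two functions, each of which selects a position in any nonempty finite list of positive numbers. The first is applied to the numbers $g(u_i)$ for the tied columns, and is required to be invariant under multiplication of the list by a positive constant. The second is applied to the pivot elements $\langle z_j,u_i\rangle$ of the tied rows. Both lists are arranged in the order of the inequalities. The choices of a local rule are unaffected by an affine change of coordinates, by a positive scaling of $g$, or by a common positive scaling of all the inequalities.

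A local rule is *fallible* if the ordinary simplex method, using that rule, cycles on some program with rational data. The rule "largest coefficient, least index" is fallible [7, Chapter 3], and so is "largest coefficient, largest pivot" [12]. Bland's rule [5] is local and is not fallible.

**Lemma 1.1.** *Suppose that a run cycles. Then there are a number $\lambda\ge0$ and a set $J$, contained in every basis of the cycle, such that $f+\lambda g$ is a positive combination of the normals in $J$. The cycle is a cycle of the ordinary simplex method on the flat $E$ where $J$ is tight, with the same tied columns and rows. Moreover, $|J|\le d-3$.*

*Proof.* By (2), $\lambda(B)$ has a constant value $\lambda$ on the cycle. Put $q=f+\lambda g$. At one basis $B$ of the cycle, let $J=\{i\in B:q(u_i)<0\}$. The tied columns are precisely the $i\in B\setminus J$ with $g(u_i)>0$. Hence a pivot retains $J$ and leaves the representation of $q$ unchanged. This proves all but the last assertion.

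It remains to see that the ordinary method cannot cycle when $\dim E\le2$. This is known [15], and we recall an argument. Dimension at most $1$ is trivial. In the plane, suppose that a pivot replaces the normal $a$ of a basis $\{a,a'\}$ by $a''$. Then $g$ and $a''$ lie strictly on one side of $\mathbb Ra'$, and $a$ lies on the other. The coefficient of $a''$ in $g$ is therefore positive, so the next pivot must remove $a'$.

Thus the bases have the form $\{a_l,a_{l+1}\}$, and with a suitable orientation $\det(a_l,a_{l+1})>0$ and $\det(a_{l+1},g)>0$ for all $l$. From the first pivot on, the angle from $a_l$ to $g$ lies in $(0,\pi)$ and strictly decreases. So there is no cycle. $\square$

The cones of dimension $d-2$ in the hypothesis of [13] may thus be replaced by cones of dimension $d-3$. The lemma also shows that a local rule that is not fallible never makes the Gass–Saaty algorithm cycle on a rational program. Theorem 4.2 will deal with all the remaining local rules.

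## 2. Random Lines and Systems of Cones

In this section ties may be resolved in any way. Call $w$ *unsafe* for the program (1) if some run with $f=-w$ cycles. The data are arbitrary real numbers, and $d\ge3$.

**Theorem 2.1.** *A uniformly random $w\in[N]^d$ is unsafe with probability at most $\binom n{d-3}/N^2$.*

*Proof.* By Lemma 1.1, an unsafe $w$ lies in the span of $g$ and some $d-3$ normals. Such a span has dimension at most $d-2$, so it projects injectively onto some $d-2$ coordinates. It therefore contains at most $N^{d-2}$ points of the grid. $\square$

The next example is built around Gana's system, in the form given in [13, Section 4]:

$$G_1:\ y_1+2y_3\le0,\qquad G_2:\ 2y_1+y_2\le0,\qquad G_3:\ 2y_2+y_3\le0.$$

Let $Y_j$ denote the inequality $y_j\ge0$. For the objective $y_1+y_2+y_3$, the ordinary simplex method may make the pivots

$$\{Y_1,Y_2,Y_3\}\to\{G_1,Y_2,Y_3\}\to\{G_1,G_2,Y_3\}\to\{Y_1,G_2,Y_3\}, \tag{3}$$

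with edge directions $(1,0,0)$, $(0,1,0)$, and $(-1,2,0)$. The fourth basis is the image of the second under the cyclic shift of indices. Repeating the last two pivots with shifted indices gives a cycle.

**Theorem 2.2.** *Let $k\ge1$, $m\ge2$, $d=3k+3$, and $n=d+3+3km$. There is a program (1) such that, for every $N$, a uniformly random $w\in[N]^d$ is unsafe with probability at least*

$$\frac1{8n^7}\min\left\{1,\frac{m^{d-3}}{N^2}\right\}.$$

*Proof.* Choose $s$ so that the set $\mathcal E$ of vectors in $[m]^k$ with coordinate sum $s$ has size $K\ge m^k/n$. Use nonnegative variables $y_j$ and $h_{ji}$, for $1\le j\le3$ and $1\le i\le k$, with weights $w_{j0}$ and $w_{ji}$. Impose $G_1,G_2,G_3$ and all the inequalities $h_{ji}\le ey_j$ with $e\in[m]$. Let

$$g=\sum_{j,i}h_{ji}-(s-1)\sum_jy_j .$$

Every pivot is degenerate, so every row with a positive pivot element is tied.

For $e\in\mathcal E$, put $\sigma_j(e)=w_{j0}+\sum_ie_iw_{ji}$. Suppose that

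$$\sigma_1(e^1)=\sigma_2(e^2)=\sigma_3(e^3) \tag{4}$$

for some $e^1,e^2,e^3\in\mathcal E$, and call the common value $\lambda^*$. It exceeds every weight. As $\lambda$ passes $w_{ji}$, replace $h_{ji}\ge0$ in the basis by $h_{ji}\le e^j_iy_j$.

During this process, the value of $f+\lambda g$ on the edge direction associated with $h_{ji}$ is $-|\lambda-w_{ji}|$. Its value on the direction associated with $Y_j$ is

$$-w_{j0}-(s-1)\lambda+\sum_ie_i^j\max\{\lambda-w_{ji},0\}.$$

This function is convex, is negative at $0$, and vanishes at $\lambda^*$. Hence it is negative on $[0,\lambda^*)$, and the replacements form a legitimate run.

After all the replacements,

$$f+\lambda^*g=\sum_{j,i}(\lambda^*-w_{ji})(h_{ji}-e_i^jy_j),$$

with positive coefficients. On the flat where $h_{ji}=e_i^jy_j$, we have $g=y_1+y_2+y_3$. The run can therefore continue as in (3), and $w$ is unsafe.

Let $X$ count the triples satisfying (4), and put $x=K^3/N^2$. If $e^1,e^2,e^3$ are also chosen uniformly and independently, the three quantities in (4) are independent and identically distributed in $[nN]$. They coincide with probability at least $(nN)^{-2}$, so $\mathbf EX\ge x/n^2$.

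Next consider two triples that differ in $l$ of their three members. If both satisfy (4), the three differences between corresponding values of $\sigma_j$ are equal. These differences are independent and do not involve the $w_{j0}$, so they are equal with probability at most $N^{-\min(l,2)}$. Given all weights except $w_{20}$ and $w_{30}$, the first triple satisfies (4) with probability at most $N^{-2}$. Thus

$$\mathbf EX^2\le x\left(1+\frac{3K}N+\frac{3K^2}{N^2}+\frac{K^3}{N^2}\right)\le8x\max\{1,x\}.$$

It follows that $\Pr[X>0]\ge(\mathbf EX)^2/\mathbf EX^2\ge\min\{1,x\}/(8n^4)$. Finally, $K^3\ge m^{d-3}/n^3$. $\square$

For these parameters, $\binom n{d-3}\le(3m+9)^{d-3}$. Hence, as $k,m\to\infty$, the least value of $\log_2N$ that makes the probability of an unsafe vector less than $n^{-8}$ for every program is

$$\left(\tfrac12+o(1)\right)d\log_2(n/d).$$

A far smaller set of values suffices if it has few additive relations. The proof uses a standard Fourier estimate of the kind found in Halász [11].

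**Theorem 2.3.** *Let $\Omega$ be a set of $N$ primes greater than $d$, and let the weights be the reciprocals of independent uniformly random members of $\Omega$. Then $w$ is unsafe with probability at most $d^3(n+1)^2/N$.*

*Proof.* We may assume that the bound is at most $1$. Let $\varphi(\tau)=\mathbf E\exp(\mathrm i\tau w_1)$, and let $\mathcal M$ denote the limit of the average over $[-L,L]$ as $L\to\infty$. Suppose that $u\in\mathbb R^d$ has $s\ge2$ nonzero coordinates, and put $h=\lfloor s/2\rfloor$. Keep $2h$ of the corresponding factors below and apply the inequality of arithmetic and geometric means. Since $\mathcal M$ is invariant under rescaling of $\tau$, we obtain

$$\Pr[\langle u,w\rangle=0]=\mathcal M\prod_\nu\varphi(u_\nu\tau)\le\mathcal M|\varphi|^{2h}=\Pr[w_1+\dots+w_h=w_{h+1}+\dots+w_{2h}].$$

The primes exceed $h$, so the last equation forces its two multisets of terms to agree. Its probability is at most $h!/N^h$.

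By Lemma 1.1, an unsafe $w$ lies in a hyperplane $u^\perp$ spanned by members of $\{g,z_1,\dots,z_n\}$. Since $w>0$, the support of $u$ has size $s\ge2$. Up to a scalar, $u$ is determined by its support and $s-1$ of those $n+1$ vectors. Using $s\le3h$ and $s-1\le2h$, we bound the total probability by

$$\sum_{s\ge2}\binom ds\binom{n+1}{s-1}\frac{h!}{N^h}\le\sum_{s\ge2}\frac1{s!}\left(\frac{d^3(n+1)^2}{N}\right)^{h}\le\frac{d^3(n+1)^2}N.\qquad\square$$

Primes with $O(\log n)$ bits therefore suffice to make the probability at most $1/n$.

## 3. Faces That Trap the Algorithm

Theorem 2.2 concerns only a fraction of the weight vectors, and it resolves ties with knowledge of $w$. To treat all small weight vectors under a prescribed rule, we need a cycle that the algorithm cannot avoid. Fix a local rule $\rho$.

An *$r$-dimensional trap* for $\rho$ is an ordered finite system of rational linear inequalities in $t\in\mathbb R^r$, with solution set $T$, that has the following properties.

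**T1:** *The system includes $t_1\ge0,\dots,t_r\ge0$, and its other inequalities are strict at the origin.*

**T2:** *Every point of $T$ satisfies $t_1+\dots+t_r\le\frac18$.*

**T3:** *The ordinary simplex method with rule $\rho$, maximizing $t_1+\dots+t_r$ from the origin, cycles.*

**Lemma 3.1.** *Every fallible rule has a trap.*

*Proof.* Take a rational program on which $\rho$ cycles. All pivots of the cycle are degenerate, so we may discard the inequalities that are not tight at its vertex. Use the slacks of one basis of the cycle as coordinates $x\in\mathbb R^{r-1}$. The program becomes that of maximizing $\langle c,x\rangle$ subject to $x\ge0$ and some inequalities $\langle a_l,x\rangle\le0$.

Add a variable $s$, choose a large integer $K$, and consider the bounded system

$$x\ge0,\qquad\langle a_l,x\rangle-s\le0,\qquad s\ge0,\qquad s+\sum_i(1-c_i/K)x_i\le1.$$

Let $t_i=x_i$ for $i<r$, and let $t_r$ be the slack of the last inequality. Then T1 holds, and

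$$t_1+\dots+t_r=1-s+\langle c,x\rangle/K.$$

Keep the old inequalities in their original order. At $t=0$, all $r$ columns are tied, with value $1$. Insert $t_r\ge0$ into the order at a place where $\rho$ selects it. The resulting edge leads from $(x,s)=(0,1)$ to $(0,0)$. Its tied rows are $s\ge0$ and all the inequalities $\langle a_l,x\rangle-s\le0$, each with pivot element $1$. Insert $s\ge0$ at a place where $\rho$ selects it.

We have reached the first basis of the old cycle, with $s\ge0$ adjoined. At each basis of the old cycle, the extra edge direction has the form $(u,1)$ with $u$ independent of $K$. Its objective value $\langle c,u\rangle/K-1$ is negative when $K$ is large. So $\rho$ repeats the old cycle, and T3 holds. Multiplying all right-hand sides in the $t$-coordinates by a small positive rational gives T2 and changes no choices. $\square$

Now suppose that $P$ is bounded. Let $J$ be a set of $d-r$ of its inequalities with independent normals, and let $E$ be the flat where they are tight. Let $t:\mathbb R^d\to\mathbb R^r$ be an affine map that is bijective on $E$, and put $F=\{x\in E:t(x)\in T\}$. We use three hypotheses.

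**F1:** *The inequalities of the trap, composed with $t$ and multiplied by a common positive constant, occur in their given order among the inequalities of $P$ outside $J$. All other inequalities outside $J$ are strict on $F$.*

**F2:** *On $E$, the function $g$ is a positive multiple of $t_1+\dots+t_r$ plus a constant.*

**F3:** *For some $\lambda^*>0$, the functional $f+\lambda^*g$ is a combination of all the normals in $J$ with strictly positive coefficients.*

**Lemma 3.2.** *Under F1–F3, the Gass–Saaty algorithm with rule $\rho$ cycles. Every vertex that it visits has $g$-value at most $\max_Fg$.*

*Proof.* Put $q=f+\lambda^*g$. By F1 and F3, $F=P\cap E$ is the set of maximizers of $q$ on $P$. If $\lambda_{l-1}<\lambda^*$, then comparing $q$ with $f+\lambda_{l-1}g$ in (2) shows that

$$g(v_{B_l})\le\min_Fg. \tag{5}$$

If $\lambda_l<\lambda^*$ for all $l$, the run is infinite because $P$ is bounded, and we are done.

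Otherwise take the first $l$ with $\lambda_l\ge\lambda^*$. By (2), $v_{B_l}\in F$. By (5) and F2, $t(v_{B_l})=0$. Exactly $d$ inequalities are tight at this point, so $B_l$ is the union of $J$ and the initial basis of the trap.

Consider any basis $J\cup B'$, where $B'$ is a nonoptimal basis of the trap. By F3, $q(u_i)<0$ for $i\in J$ and $q(u_i)=0$ for $i\in B'$. Hence $\lambda(J\cup B')=\lambda^*$, and the tied columns are exactly the improving columns of $B'$. Their edge directions are parallel to $E$. By F1, the tied rows and their pivot elements are those of the trap. By F2, the values of $g$ on these directions are proportional to those in the trap.

Thus $\rho$ makes the same choices as in T3. The run stays in $F$ and cycles. $\square$

## 4. An Example of Cycling for Every Small Objective

We now build a polytope that contains exponentially many copies of a trap as faces. The faces are indexed by strings of digits. For each small weight vector, the pigeonhole principle will supply a string whose face satisfies F3.

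**Theorem 4.1.** *Suppose that $\rho$ has an $r$-dimensional trap with $n_T$ inequalities. Let $m\ge4$ and $k\ge1$ be integers, and put $d_0=6rk+r+2$. There is a program (1) with the following properties.*

- (i) *It has $d_0$ variables and at most $(2m+4)d_0+n_T$ inequalities. Its feasible region is bounded, and $b>0$.*
- (ii) *The entries of $A$, $b$, and $g$ are integers of absolute value at most $Cm^4$, where $C$ depends only on the trap.*
- (iii) *If $w$ is a positive integer vector whose coordinate sum $W$ satisfies $W^{2r-1}<m^k$, then the algorithm with rule $\rho$ and $f=-w$ cycles without reaching a maximizer of $g$.*

*Proof.* There are four steps.

**Step 1: The program.** Put

$$R=2rk,\qquad\eta=\frac1{16m},\qquad\theta=128m^2.$$

Divide $\{1,\dots,R\}$ into consecutive blocks $I_1,\dots,I_{2r}$ of length $k$. Let $\nu(i)\in\{0,\dots,k-1\}$ be the position of $i$ in its block. For $1\le j\le r$, write $j(i)=j$ when $i\in I_j\cup I_{r+j}$.

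We first work with the $d_0$ variables

$$c_i,\ p_i\quad(1\le i\le R+1),\qquad h_i\quad(1\le i\le R),\qquad y_j\quad(1\le j\le r).$$

Define the linear forms

$$\Pi_i=\sum_{l=i}^{R+1}\theta^{l-i}p_l,\qquad H_i=\sum_{\substack{l\ge i\\ l\text{ in the block of }i}}m^{l-i}h_l,$$

$$t_j=H_{(j-1)k+1}\quad(1\le j\le r),\qquad c_0=t_1+\dots+t_r.$$

Let $\ell_e(c)=ec-e^2/2$. For every integer $e$ with $|e|\le m$, impose

$$p_i\ge\ell_e(c_i)\pm\tfrac14(c_i-e-\eta c_{i-1})\qquad(1\le i\le R+1,\text{ both signs}), \tag{6}$$

$$p_i+h_i\ge\ell_e(c_i+y_{j(i)})\qquad(1\le i\le R). \tag{7}$$

Impose also the inequalities of the trap on $(t_1,\dots,t_r)$, in their given order, and require each of the $d_0$ variables to lie in $[-m^2,m^2]$. The objective is $g=c_{R+1}$.

Fix a rational point $t^\circ$ at which all inequalities of the trap are strict; it exists by T1. Let $v$ be the point with all $p_i=1$, with $h_{(j-1)k+1}=t_j^\circ$ for $1\le j\le r$, and with all other coordinates zero. Every inequality imposed so far is strict at $v$.

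Let $\mathcal X$ consist of the $d_0-1$ forms

$$\Pi_2,\dots,\Pi_{R+1},\qquad c_1,\dots,c_{R+1},\qquad H_1,\dots,H_R,\qquad-y_1,\dots,-y_r.$$

The affine functions

$$\xi_0=\theta(\Pi_1-\Pi_1(v)),\qquad\xi_X=\xi_0+X-X(v)\quad(X\in\mathcal X)$$

form a coordinate system with origin $v$. Finally, impose $\xi\ge0$. In the $\xi$-coordinates the program has the form (1), and (i) follows by counting.

To check (ii), note that

$$X-X(v)=\xi_X-\xi_0,\qquad\Pi_1-\Pi_1(v)=\xi_0/\theta,$$

$$p_i=\Pi_i-\theta\Pi_{i+1},\qquad h_i=H_i-mH_{i+1},$$

where the subtracted term in the second line is omitted at the last index or at the end of a block. Each row of $(A,b)$ therefore has entries of absolute value $O(m^2)$. Their denominators divide $\theta D$ for an integer $D$ depending only on the trap. Multiply all these rows by $\theta D$. The coefficients of $g$ are $0$ and $\pm1$.

**Step 2: The faces.** Call an integer string $(e_1,\dots,e_{R+1})$ *admissible* if $|e_i|\le m-1$ for $i\le R$, if $e_{R+1}\in\{3,4\}$, and if

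$$a_j:=\sum_{i\in I_j}m^{\nu(i)}e_i\ge1\qquad(1\le j\le r).$$

Let $J$ consist of the inequalities (6) and (7) with $e=e_i$ at each index $i$. There are $3R+2=d_0-r$ of them. They are all tight exactly when

$$c_i=e_i+\eta c_{i-1},\qquad p_i=\ell_{e_i}(c_i),\qquad h_i=e_iy_{j(i)}. \tag{8}$$

These equations determine $h$, $c$, and $p$ successively from $y$. So they define an $r$-dimensional flat $E$, and the normals in $J$ are independent. On $E$ we have $t_j=a_jy_j$, so $t$ is bijective there. Also $g=\eta^{R+1}c_0+\text{constant}$ on $E$, which is F2.

We verify F1. On $F$, condition T2 gives $0\le c_0\le\frac18$ and $0\le y_j\le\frac18$. Induction in (8) gives $|c_i|\le2m$ and $|c_i-e_i|\le\frac18$. For an integer $e\ne e_i$,

$$\ell_{e_i}(c)-\ell_e(c)=\tfrac12(e_i-e)^2+(e_i-e)(c-e_i)\ge|e_i-e|\left(\tfrac12-|c-e_i|\right).$$

At $c=c_i$ this is at least $\frac38|e_i-e|$, whereas the last term of (6) has absolute value $\frac14|e_i-e|$. At $c=c_i+y_{j(i)}$ it is positive. Thus all inequalities (6) and (7) outside $J$ are strict on $F$. The bounds $\pm m^2$ are also strict, since $|h_i|\le m/8$ and

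$$p_i=e_i^2/2+e_i(c_i-e_i)\in[0,\ m^2/2+m/8].$$

It remains to check that $\xi>0$ on $F$. There $p_{R+1}>4$ and all $p_i\ge0$, so

$$\Pi_i-\Pi_i(v)\ge3\theta^{R+1-i}-\sum_{0\le l<R+1-i}\theta^l\ge2\theta^{R+1-i}.$$

In particular, $\xi_0\ge2\theta^{R+1}$, and $\xi_X>0$ when $X$ is one of the $\Pi_i$. Each other $X\in\mathcal X$ satisfies $|X-X(v)|\le2m^k<2\theta^{R+1}$ on $F$. This proves F1.

On a face with $e_{R+1}=3$ we have $g\le3+\frac18$. Changing the last digit to $4$ gives a nonempty face on which $g\ge4-\frac18$. By Lemma 3.2, it now suffices to find an admissible string with $e_{R+1}=3$ that satisfies F3.

**Step 3: The choice of digits.** Let $w_0$ and $w_X$ be the weights of $\xi_0$ and $\xi_X$. As a linear functional,

$$-f=W\theta\Pi_1+\sum_{X\in\mathcal X}w_XX=\sum_i\beta_ip_i+\sum_i\gamma_ic_i+\sum_i\omega_ih_i-\sum_j\pi_jy_j .$$

Here $\gamma_i$ and $\pi_j$ are individual weights, so they lie in $[1,W]$. The other coefficients satisfy

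$$\beta_1=W\theta,\qquad\beta_{i+1}\ge\theta\beta_i,\qquad0<\omega_i\le Wm^{\nu(i)}. \tag{9}$$

Put $M=m^k$. For an integer $Q\in[0,M)$, let $Q[\nu]$ denote its base-$m$ digit in position $\nu$. For each block $I_s$, define

$$\Phi_s(Q)=\sum_{i\in I_s}\omega_iQ[\nu(i)]=\sum_{l\in I_s}w_{H_l}\left\lfloor Q/m^{\nu(l)}\right\rfloor .$$

The second expression shows that $\Phi_s$ is integer-valued and strictly increasing. It also shows that $\Phi_s(Q)\le Q\sum_{l\in I_s}w_{H_l}$.

To each of the $M^{2r}$ tuples $(Q_1,\dots,Q_{2r})$ of such integers, assign the $2r-1$ numbers

$$\Phi_j(Q_j)+\Phi_{r+j}(Q_{r+j})\quad(1\le j\le r),\qquad\pi_1Q_j-\pi_jQ_1\quad(2\le j\le r).$$

Each of these takes at most $WM$ values. Since $W^{2r-1}<M$, we have $(WM)^{2r-1}<M^{2r}$. Hence two distinct tuples $Q,Q'$ receive the same numbers.

Put $a_j=Q_j-Q_j'$ for $1\le j\le r$, so that $\pi_1a_j=\pi_ja_1$. If $a_1=0$, then every $a_j=0$, and the strict monotonicity of $\Phi_{r+j}$ gives $Q=Q'$. So we may assume, after interchanging the tuples if necessary, that $a_1\ge1$. Then every $a_j\ge1$.

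Set $e_i=Q_s[\nu(i)]-Q_s'[\nu(i)]$ for $i\in I_s$, and set $e_{R+1}=3$. This string is admissible, and its numbers $a_j$ from Step 2 are the ones just defined. With $\mu=\pi_1/a_1$, we have

$$0<\mu\le W,\qquad\pi_j=\mu a_j,\qquad\sum_{i:\,j(i)=j}\omega_ie_i=0\qquad(1\le j\le r). \tag{10}$$

**Step 4: The multipliers.** Define

$$U_i=p_i-e_ic_i,\qquad V_i=c_i-\eta c_{i-1},\qquad Z_i=h_i-e_iy_{j(i)}.$$

Up to a common positive factor, the negatives of the normals in $J$ are the forms $U_i\pm\frac14V_i$ for $i\le R+1$ and $U_i+Z_i$ for $i\le R$.

Let $\kappa_i=m^{\nu(i)}$ for $i\le rk$, and let $\kappa_i=0$ for $rk<i\le R$. Thus $c_0=\sum_i\kappa_ih_i$. Set

$$\chi_i=\omega_i+\mu\kappa_i\quad(i\le R),\qquad\chi_{R+1}=0,$$

$$\delta_1=\mu/\eta,\qquad\delta_{i+1}=(\delta_i-\beta_ie_i-\gamma_i)/\eta\quad(i\le R),$$

$$\lambda^*=3\beta_{R+1}+\gamma_{R+1}-\delta_{R+1}.$$

Then

$$-(f+\lambda^*g)=\sum_{i=1}^{R+1}(\beta_iU_i+\delta_iV_i)+\sum_{i=1}^R\chi_iZ_i. \tag{11}$$

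Indeed, the coefficients of $p_i$, $c_i$, and $h_i$ agree by the definitions. By (10), the coefficient of $y_j$ on the right is

$$-\sum_{i:\,j(i)=j}\chi_ie_i=-\mu a_j=-\pi_j,$$

as required.

By (9) and (10), $0<\chi_i\le2Wm^{i-1}<\beta_i/2$ for $i\le R$. We claim that $|\delta_i|\le\beta_i/8$ for all $i$. First, $0<\delta_1\le16mW\le\beta_1/8$. Inductively, since $\gamma_i\le W\le\beta_i/2$,

$$|\delta_{i+1}|\le16m\beta_i\left(\tfrac18+(m-1)+\tfrac12\right)\le16m^2\beta_i\le\beta_{i+1}/8.$$

In particular, $\lambda^*>0$. The right side of (11) is the combination of the forms $U_i+Z_i$ and $U_i\pm\frac14V_i$ with the respective coefficients

$$\chi_i\qquad\text{and}\qquad\tfrac12(\beta_i-\chi_i)\pm2\delta_i .$$

All of these are strictly positive. Thus F3 holds, and (iii) follows. $\square$

It remains to choose the parameters.

**Theorem 4.2.** *For each fallible local rule $\rho$, there are positive constants $\varepsilon$, $C$, and $d_1$ with the following property. Whenever $d\ge d_1$ and $n\ge2d$, there is a program (1) with $d$ variables and at most $n$ inequalities such that:*

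- (i) *the feasible region is bounded, and $b>0$;*
- (ii) *all data are integers of absolute value at most $C(n/d)^4$;*
- (iii) *for every integer vector $w$ with $1\le w_i\le(n/d)^{\varepsilon d}$ for all $i$, the Gass–Saaty algorithm with rule $\rho$ and $f=-w$ cycles without reaching a maximizer of $g$.*

*Proof.* Take a trap from Lemma 3.1, and apply Theorem 4.1 with

$$m=\lceil2n/d\rceil,\qquad k=\lfloor d/(300r)\rfloor .$$

For large $d$ we have $k\ge1$, $4\le m\le2.5n/d$, and $d_0\le9rk\le0.03d$.

Add $d-d_0$ nonnegative variables that do not occur in $g$, and require their sum to be at most $1$. The number of inequalities is at most

$$3md_0+n_T+d\le0.225n+n_T+0.5n\le n$$

when $d$ is large. Adjoin the new sign constraints to $J$. Their multipliers in F3 are their weights, which are positive. Hence the proof of Theorem 4.1 still applies, with $W$ denoting the sum of the original $d_0$ weights.

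Let $\varepsilon=1/(1200r^2)$. For large $d$ we have $\varepsilon d\le k/(2r)$, so each weight is at most $m^{k/(2r)}$. Consequently,

$$W^{2r-1}\le(9rk)^{2r-1}\,m^{k-k/(2r)}<m^k,$$

because $(9rk)^{2r-1}<4^{k/(2r)}$ for large $k$. $\square$

For $n\ge2d$, Theorem 2.1 shows that every program has a safe integer weight vector with entries at most $1+(3n/d)^{d/2}$. Thus Theorem 4.2 can be improved only in the constant $\varepsilon$, as far as the size of the weights is concerned. Theorem 2.3 shows that its restriction to integer weights cannot be replaced by a bound on the lengths of numerators and denominators.
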